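# On the logical strength of the existence theorem for extensions in dialectical argumentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Verheij (2002) showed that a DEFLOG theory has an extension exactly when there is a context in which each of its sentences is dialectically justifiable or dialectically defeasible, but not both. Here the strength of this theorem is determined for countable theories, in the sense of reverse mathematics. Over RCA₀ with Σ¹₁ induction, it is equivalent to transfinite induction for Δ¹₁ predicates. The lower bound needs no extra induction, and already holds for Dung's argumentation frameworks with the empty context. The theorem turns out to be a theorem of hyperarithmetic analysis. Two ω-models separate it from its neighbours: it does not follow from unique or finite choice, and it implies neither Jullien's indecomposability theorem nor Δ¹₁ comprehension.

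## 1 INTRODUCTION

A defeasible theory can be evaluated as a whole, by giving an extension, or one sentence at a time, by giving an argument that withstands all objections. The two can come apart. For instance, let $p$ and $q$ attack each other, let $r$ and $s$ attack themselves, and let $p$ attack $r$ and $q$ attack $s$. Each statement can be justified or defeated by a defensible argument. Yet there is no extension, since $r$ is only defeated by accepting $p$, and $s$ only by accepting $q$.

Verheij (2002), from whom the example is taken, showed for his logic DEFLOG that such ambiguity is the only obstacle. If in some context every sentence gets exactly one local verdict, the theory has an extension. His proof chooses an argument for each sentence and glues the chosen arguments together. For countable theories, this is an application of the axiom of Σ¹₁ choice. The question addressed here is how far that passage from local to global can be made more constructive.

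Several results on the complexity of infinite theories are available. Marek *et al.* (1994) coded paths through trees as stable models of logic programs. Bezem *et al.* (2012) related kernels of digraphs to infinitary satisfiability. For Dung's (1995) frameworks, credulous acceptance and the existence of stable extensions are Σ¹₁-complete in the computable case (see Andrews and San Mauro 2025). These results measure the local and the global notion separately. They do not measure the step from one to the other.

That step turns out to be a *theorem of hyperarithmetic analysis*: for every set $Z$, the least ω-model of RCA₀ that contains $Z$ and satisfies it consists of the sets hyperarithmetic in $Z$. Few such theorems are known that do not mention classes of formulas. The first was Jullien's theorem on indecomposable linear orders (Montalbán 2006). Neeman (2008) placed it, given Σ¹₁ induction, strictly between unique choice and Δ¹₁ comprehension. Barnes *et al.* (2023) added Halin's ray theorem and its variants. Hashimoto (2024) gives an overview.

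The main result of the present paper is that, over RCA₀ with Σ¹₁ induction, Verheij's theorem for countable theories is equivalent to Δ¹₁ transfinite induction (section 3). The choice principle in the original proof can therefore be weakened to exactly this point. In section 4, the theorem is shown to be strictly stronger than unique choice, while it implies neither Jullien's theorem nor Halin's. It is thus equivalent to none of them.

## 2 DIALECTICAL ARGUMENTATION IN SECOND-ORDER ARITHMETIC

Sentences are built from countably many elementary sentences by the connectives × (defeat) and → (support). They are coded by numbers. A theory Δ is a set of sentences. The notions in (i)–(iv) are Verheij's, except for the name 'decisive'.

(i) A set of sentences *supports* φ when φ can be obtained from its members by finitely many (possibly zero) applications of Modus ponens. It *attacks* φ when it supports ×φ, and it attacks a set when it attacks a member. It is an *argument* when it attacks no sentence that it supports. A Δ-*argument* is an argument included in Δ.

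(ii) A Δ-argument $J$ *specifies an extension* when it attacks every sentence of $\Delta\setminus J$. The theory *has an extension* when there is such a $J$.

(iii) A Δ-argument $D$ is *dialectically justifying* when it attacks every Δ-argument $D'$ for which $D\cup D'$ is not an argument.

(iv) In the context of an argument $C$, a sentence is *justifiable* (*defeasible*) when some dialectically justifying argument including $C$ supports (attacks) it. The context is *decisive* when every sentence of Δ has exactly one of these two properties.

(v) A *framework* is a countable digraph, whose edges are called attacks. A set of vertices without internal attacks is *admissible* when it attacks all attackers of its members, and *stable* when it attacks all other vertices. A vertex is *acceptable* when it belongs to an admissible set. The framework is *decisive* when every vertex is acceptable or is attacked by an acceptable vertex, but not both.

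Since derivations are finite, only finite $D'$ need be considered in (iii). Hence being dialectically justifying is arithmetical, and being justifiable or defeasible is Σ¹₁.

A set that specifies an extension is itself a decisive context, provably in RCA₀. The strength of Verheij's theorem therefore lies in the converse, the *gluing principle*. It is considered together with its version for Dung's frameworks.

> **GL.** Every theory with a decisive context has an extension.
>
> **GL_D.** Every decisive framework has a stable set.

The base system RCA₀ and the system ACA₀ of arithmetical comprehension are as in Simpson (2009). A predicate is Δ¹₁ when both it and its negation are equivalent to Σ¹₁ formulas, with set parameters allowed. Such a predicate need not define a set. Each of the following principles is taken to include ACA₀.

(vi) *Δ¹₁-CA:* every Δ¹₁ predicate defines a set.

(vii) *Δ¹₁-TI:* on a linear order without infinite descending sequences, every non-empty Δ¹₁ predicate has a least element.

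(viii) *Unique choice:* if θ is arithmetical and for each $n$ exactly one $X$ satisfies $\theta(n,X)$, then there is a sequence $(X_n)$ with $\theta(n,X_n)$ for all $n$. *Finite choice* draws the same conclusion when each $n$ has a finite, non-zero number of solutions.

An ω-model is a model with the standard natural numbers. It satisfies all instances of induction.

## 3 THE STRENGTH OF THE GLUING PRINCIPLE

### 3.1 FRAMEWORKS AS THEORIES

The theory of a framework consists of its vertices, as elementary sentences, and a conditional $u\to\times v$ for each attack of $u$ on $v$. The translation is Verheij's. The properties needed here are proven directly.[^1]

*Proposition 1* (RCA₀)

> The extensions of the theory of a framework are specified exactly by the stable sets together with all conditionals. If the framework is decisive, the empty context is decisive for its theory. Hence GL implies GL_D.

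*Proof:* No subset of the theory attacks a conditional. This gives the first claim.

Let $D$ be dialectically justifying, and let $u$ attack a vertex $v\in D$. Then $u\ne v$, since otherwise $D$ would have to attack $\{v\to\times v\}$. So $\{u,\,u\to\times v\}$ is an argument, and $D$ must attack it. Hence $D$ attacks $u$, and $u\notin D$. The vertices in $D$ therefore form an admissible set.

Conversely, let $S$ be admissible. Let $D$ consist of $S$, all conditionals with antecedent in $S$, and any set of conditionals whose antecedents are attacked by $S$. Then $D$ is an argument. Suppose that $D'$ is an argument of the theory and that $D\cup D'$ contains $u$, $v$ and $u\to\times v$.

If $u\in S$, then $v\in D'$ and $D$ attacks $v$. Otherwise $u\in D'$. If the conditional is in $D$, then $S$ attacks $u$ by the choice of $D$. If it is in $D'$, then $v\notin D'$, so $v\in S$, and again $S$ attacks $u$. In all cases $D$ attacks $D'$. So $D$ is dialectically justifying.

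It follows that a vertex is justifiable exactly when it is acceptable, and defeasible exactly when an acceptable vertex attacks it. In a decisive framework, every conditional belongs to some $D$ as above, and none is defeasible. QED

[^1]: Some care is required with the conditionals. The identification of admissible and dialectically justifying arguments in section 4 of Verheij (2002) does not hold for all subsets of such a theory. In $\{u,v,u\to\times v\}$, nothing attacks $\{u\to\times v\}$, but this argument fails to attack $\{u,v\}$.

### 3.2 FRAMEWORKS WITH COMPLICATED EXTENSIONS

The following coding is of the familiar kind used in the work cited in the introduction. A tree is a non-empty set of finite sequences of numbers, closed under initial segments. Paths are infinite.

For a tree $T$, the framework $G(T)$ has vertices $a_\sigma$ for $\sigma\in T$ and $e_k$ for each number $k$. The vertices $a_\sigma$ and $a_\tau$ attack each other when σ and τ are incomparable. Each $e_k$ attacks itself and every $a_\sigma$. Each $a_\sigma$ attacks $e_{|\sigma|}$.

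A non-empty admissible set contains no $e_k$, and must contain pairwise comparable sequences of all lengths. So it is the set of $a_\sigma$ along a path. Conversely, every path gives a stable set.

*Proposition 2* (RCA₀)

> GL_D implies ACA₀ and unique choice.

*Proof:* Given a function $g$, take vertices $a_n$ and $b_s$, and let $b_s$ attack $a_{g(s)}$. The framework is decisive, and its stable set contains $a_n$ exactly when $n$ is not in the range of $g$. So ranges exist, which gives ACA₀.

In ACA₀, the solutions of an arithmetical formula correspond uniformly and one-to-one to the paths through a tree (Simpson 2009, Lemma V.5.4). Let therefore each tree $T_n$ have exactly one path. The disjoint union of the $G(T_n)$ is decisive, and a stable set yields the sequence of the paths. QED

### 3.3 GLUING AND TRANSFINITE INDUCTION

The main theorem can now be stated.

**Theorem 1**

> (a) Over RCA₀, Δ¹₁-CA implies GL, GL implies GL_D, and GL_D implies both Δ¹₁-TI and unique choice.
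>
> (b) Over RCA₀ with Σ¹₁ induction, GL, GL_D and Δ¹₁-TI are equivalent.

Two properties are used in the proof. The second concerns *literals*, that is, symbols that come in opposite pairs. A set of literals is *consistent* when it contains no opposite pair. A *clause* is a possibly infinite set of literals.

*Proposition 3* (ACA₀)

> (i) *Finite gluing:* In a decisive context, every finite set of justifiable sentences of Δ is an argument. Every sentence of Δ belongs to, or is attacked by, such a finite set.
>
> (ii) *Coding:* Let 'true' be a Σ¹₁ predicate that holds of exactly one literal of each opposite pair. Let a sequence of clauses be given, each containing a true literal, such that no consistent set of literals meets them all. Then there is a decisive framework without a stable set.

*Proof of finite gluing:* Suppose that some finite set of justifiable sentences of Δ is not an argument. Let $K$ be a minimal subset that is not an argument, and choose $\varphi\in K$. Let $D$ be a dialectically justifying argument that includes the context and supports φ. Then $K\setminus\{\varphi\}$ is an argument, while its union with $D$ is not. So $D$ attacks a member of $K$, which is then both justifiable and defeasible.

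For the second claim, a justifiable φ belongs to $\{\varphi\}$. A defeasible φ is attacked by a finite part of a dialectically justifying argument that includes the context. All members of that part are justifiable. QED

The coding property is the heart of the lower bound. The natural attempt is to accept a literal only together with a path witnessing its truth. But then the tree nodes that lie on no path get no verdict, and the framework is not decisive. The remedy is to allow the search for a path to be restarted, at the price of meeting one more clause. A single restart rescues any node, while infinitely many restarts would meet all clauses.

*Proof of coding:* List the clauses as $K_0,K_1,\ldots$, each infinitely often. By the normal form theorem, there is a sequence of trees $R_\ell$ such that $R_\ell$ has a path exactly when the literal ℓ is true.

The *claims* for ℓ are ℓ itself and the triples $(\ell,\sigma,k)$, where $\sigma\in R_\ell$ and $k$ is a number. Claims make the following *demands*.

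1. The claim ℓ demands one of the claims $(\ell,\varnothing,k)$.
2. The claim $(\ell,\sigma,k)$ demands a member of $K_k$.
3. The claim $(\ell,\sigma,k)$ demands either $(\ell,\varnothing,k+1)$ or some $(\ell,\tau,k)$ with τ a child of σ in $R_\ell$.

The framework has a vertex for each claim and for each demand. Claims for opposite literals attack each other. A demand made by a claim for ℓ attacks itself and that claim. It is attacked by the claims that meet it, and by the literal opposite to ℓ.

The admissible sets are then exactly the sets of claims that contain no claims for opposite literals and that meet all demands of their members. It will be shown that the acceptable vertices are exactly the claims for true literals.

First, let an admissible set $S$ contain a claim for ℓ. By demands 1 and 3, it contains an infinite sequence of triples for ℓ, each meeting the third demand of its predecessor. If the counter $k$ were unbounded, it would take all sufficiently large values. By demand 2, the literals in $S$ would then form a consistent set meeting all clauses. So the counter is eventually constant, and the sequence gives a path through $R_\ell$. Hence ℓ is true.

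Second, let ℓ be true, and let $(\ell,\sigma,k)$ be any triple for ℓ. Choose true literals $\ell'\in K_k$ and $\ell''\in K_{k+1}$. For each $m\in\{\ell,\ell',\ell''\}$, choose a path $g_m$ through $R_m$. The set

$$\{\ell,\ \ell',\ \ell'',\ (\ell,\sigma,k)\}\ \cup\ \{(m,\ g_m{\restriction}n,\ k+1) : m\in\{\ell,\ell',\ell''\},\ n\ge0\}$$

meets all its demands and consists of claims for true literals. So it is admissible.

Acceptable vertices therefore do not attack each other. A claim for a false literal, and every demand made by it, is attacked by the opposite literal, which is acceptable. A demand of an acceptable claim is attacked by any admissible set containing that claim. So the framework is decisive.

A stable set would be admissible, and hence consist of acceptable vertices. It would contain all of them, since it attacks none of them. Its literals would form a consistent set meeting every clause. So there is no stable set. QED

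*Proof of Theorem 1:* Under Δ¹₁-CA, the sentences of Δ that are justifiable in a decisive context form a set. By finite gluing, it specifies an extension. Given Propositions 1 and 2, part (a) now only requires that GL_D implies Δ¹₁-TI.

Suppose that $I$ is a non-empty Δ¹₁ predicate without a least element on a well-order $W$. For $t\in W$, take opposite literals $t^+$ and $t^-$, where $t^+$ is true when $I(t)$ holds and $t^-$ is true otherwise. Take the clause $\{t^+:t\in W\}$ and, for each $t$, the clause $\{t^-\}\cup\{s^+:s<t\}$. Each contains a true literal. A consistent set meeting them all would give a non-empty subset of $W$ without a least element, so there is none. By coding, GL_D fails.

For (b), assume Δ¹₁-TI and Σ¹₁ induction. Suppose that Δ has a decisive context but no extension. Consider the tree of sequences $(A_0,\ldots,A_{k-1})$ of finite subsets of Δ whose union is an argument, and in which $A_i$ contains or attacks the sentence with code $i$ whenever that sentence is in Δ. The union along a path would specify an extension. So there is no path, and the Kleene–Brouwer order of the tree is a well-order (Simpson 2009, Lemma V.1.3).

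Call a node correct when all sentences occurring in it are justifiable. A node is incorrect exactly when a defeasible sentence occurs in it, which is Σ¹₁. Correctness is also Σ¹₁, since under Σ¹₁ induction the Σ¹₁ formulas are closed under bounded universal quantification. The root is correct. By finite gluing, every correct node has a correct child, which precedes it in the Kleene–Brouwer order. This contradicts Δ¹₁-TI. QED

Since unique choice and Δ¹₁-CA are both theories of hyperarithmetic analysis (see Montalbán 2006), so are GL and GL_D. In computational terms, the following limits result.

*Corollary*

> If $C$ is decisive for Δ, then an extension is specified by a set hyperarithmetic in Δ and $C$. For every computable ordinal α, there is a computable theory for which the empty context is decisive and whose only extension computes $0^{(\alpha)}$. There is also a computable theory that has an extension but no hyperarithmetic decisive context.

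*Proof:* The set of justifiable sentences of Δ is Δ¹₁ in Δ and $C$. For the two examples, take the theory of $G(T)$ for a computable tree $T$. In the first, $T$ has a single path, of the degree of $0^{(\alpha)}$. In the second, $T$ has paths but no hyperarithmetic ones. Such trees are classical (see Sacks 1990). QED

## 4 CHOICE PRINCIPLES AND JULLIEN'S THEOREM

A linear order is *scattered* when ℚ does not embed in it. It is *indecomposable* when, for each cut into an initial and a final segment, it embeds in one of the two. Jullien's theorem, INDEC, says that a scattered indecomposable order embeds in all its non-empty initial segments, or in all its non-empty final segments. It follows from Δ¹₁-CA (Montalbán 2006).

**Theorem 2**

> (a) There is an ω-model of finite choice, and hence of unique choice, in which GL_D fails.
>
> (b) There is an ω-model of RCA₀ and GL in which INDEC, and hence Δ¹₁-CA, fails.

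GL also implies neither finite choice nor Halin's theorem, since Δ¹₁-CA does not (Goh 2023, Barnes *et al.* 2023).

The models are obtained by Steel's (1978) method of tagged trees. The arguments of section 4.1 adapt his. Related variants were used by Van Wesep (1977) and Neeman (2008) to make Δ¹₁-CA fail. The version needed here is proven in full.

### 4.1 TAGGED TREES

In this section, 'Δ¹₁' has its usual parameter-free meaning, unless a model is mentioned. Let $\lambda=\omega_1^{CK}$, and let HYP$(z)$ be the collection of sets hyperarithmetic in $z$. The following standard facts are used (see Sacks 1990 and, for category, Kechris 1973).

- HYP$(z)$ satisfies Σ¹₁ choice.
- If $\omega_1^z=\lambda$, every member of HYP$(z)$ is $\Phi(z)$ for a total Δ¹₁ function Φ. Moreover, if a $\Pi^1_1(z)$ relation relates each number to some computable ordinal notation, such notations can be found below a single computable bound (*boundedness*).
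- The Borel ranks of a uniformly Δ¹₁ sequence of sets are bounded below λ.
- In the space of paths through a computable tree without dead ends, $\omega_1^x=\lambda$ for comeager many $x$. For uniformly Δ¹₁ sets $B_n$, the relation '$B_n$ is comeager in the basic open set $p$' is Δ¹₁.
- There is a computable linear order $H$ on ω that has descending sequences, but no hyperarithmetic ones. Its largest well-ordered initial segment has type λ (Harrison 1968).

That initial segment is identified with λ. The other elements of $H$ are *nonstandard*, and there is no least one.

The *tags* are the elements of $H$, together with a least tag ⊥ and a greatest tag ∞. Write $s\prec t$ when $s<t$ or $s=t\in\{\bot,\infty\}$. For $\alpha<\lambda$, a tag is α-*large* when it is at least $\omega\alpha$.

(i) A *tagging* of a tree gives the tag ∞ to its nodes of length at most 1, and gives each child a tag that is ≺ the tag of its parent.

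(ii) A *point* is a sequence $x=(h,f_0,f_1,\ldots)$, where $h$ is a tagging of $\omega^{<\omega}$ and each $f_i$ is a path all of whose nodes have tag ∞. Its tree is $T=\{\sigma:h(\sigma)\ne\bot\}$. A *list* $F=(i_1,\ldots,i_k)$ is a finite sequence of distinct indices, and $z_F=(T,f_{i_1},\ldots,f_{i_k})$.

(iii) A *condition* $p$ is a tagging of a finite tree, its domain, together with *stems* for finitely many indices. A stem is a non-empty leaf with tag ∞. A point *satisfies* $p$ when $h$ extends the tagging and each $f_i$ extends its stem, if it has one. The set of these points is $[p]$. The condition *forces* a property when the property holds on a comeager subset of $[p]$.

(iv) For conditions with stems for all indices in $F$, write $p\sim_\alpha q$ when they have the same domain and the same $F$-stems, and their tags at each node are equal or both α-large.

The points can be coded as the paths through a computable tree without dead ends. The sets $[p]$ form a basis. A finite tagging, with nodes of tag ∞ prescribed for finitely many paths, always extends to a point, also when these nodes are not leaves: continue the paths through fresh nodes. Forcing is invariant under renaming of indices.

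Fix a point $x$ with $f_0(0)=0$ and $\omega_1^x=\lambda$ that lies in no meager Δ¹₁ set. A Δ¹₁ property then holds of $x$ exactly when some condition satisfied by $x$ forces it. By density, the $f_i$ are distinct, each node with tag ∞ lies on infinitely many $f_i$, and each non-empty node with tag $t$ has children with all tags $s\prec t$. Hence a node has tag $\delta<\lambda$ exactly when it has rank δ in $T$. For every $\gamma<\lambda$, the function $\min(h,\omega\gamma)$ is therefore hyperarithmetic in $T$.

Borel properties of $z_F$ are given *levels*. The properties '$\sigma\in T$' and '$f_i$ extends σ' (for $i$ in $F$) have level 0. The negation of a countable disjunction of properties of levels below α has level α.

Finally, for a set $S$ of numbers, an $S$-*continuation* of $F$ is a list that begins with $F$ and whose further entries $i$ have $f_i(0)\in S$.

*Proposition 4*

> (i) *Retagging:* If $\alpha<\lambda$ and $p\sim_\alpha q$, then $p$ and $q$ force the same properties of $z_F$ of level at most α.
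>
> (ii) *Paths:* The only paths through $T$ in HYP$(z_F)$ are the $f_i$ with $i$ in $F$. The order $H$ has no descending sequence in HYP$(x)$.
>
> (iii) *Decision:* Let $S$ be computably enumerable in the paths listed in $F$, and let the sets $B(n,j,k)$ be uniformly Δ¹₁. For $j=0,1$, let $L_j$ be the set of $n$ such that $z_E\in B(n,j,|E|)$ for some $S$-continuation $E$ of $F$. If $L_0$ and $L_1$ are complementary, they are hyperarithmetic in $z_F$.

*Proof of retagging:* The proof is by induction on the level. A condition forces $\sigma\in T$ exactly when $|\sigma|\le1$ or it gives σ a tag other than ⊥. It forces that $f_i$ extends σ exactly when its $i$-stem extends σ. This settles level 0.

Now suppose that $p$ does not force the negation of a disjunction. Then some $p'$, extending the tags and stems of $p$, forces a disjunct, of level $\beta<\alpha$. Define $q'$ with the domain and the $F$-stems of $p'$, and no other stems. Old nodes keep their tags from $q$. A new node σ is tagged as follows.

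- If $|\sigma|\le1$ or σ lies on an $F$-stem, it gets ∞.
- If its tag in $p'$ is not β-large, it keeps that tag.
- Otherwise it gets $\omega\beta+m$, where $m$ is the greatest length of a chain of β-large nodes of $p'$ properly extending σ.

This is a tagging. In the first case, the parent has tag ∞, because the $F$-stems of $p$ are leaves and are shared by $q$. In the second case, the parent's tag is as in $p'$ or is β-large.

In the third case, a new parent has tag ∞ or $\omega\beta+m'$ with $m'>m$. An old parent either has an α-large tag, which exceeds $\omega\beta+m$, or has the same ordinal tag as in $p'$. In the latter event the tag of σ in $p'$ is an ordinal, and is at least $\omega\beta+m$ because of the chain.

Since $q'\sim_\beta p'$, the condition $q'$ forces the disjunct. Since $[q']$ meets $[q]$, the condition $q$ does not force the negation. The converse is symmetric. QED

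In particular, stems outside $F$ can be dropped when a Δ¹₁ property of $z_F$ is forced.

*Proof of the paths property:* Suppose that $g=\Phi(z_F)$ is another path through $T$. Let σ be its shortest initial segment of length at least 2 that lies on no $f_i$ with $i$ in $F$. The parent of σ has tag ∞. Take $p$ satisfied by $x$, with σ in its domain and with stems exactly for $F$, forcing that $\Phi(z_F)$ is a path through $T$ extending σ. Let α be the level of this property.

Give each α-large node extending σ, including σ itself, the new tag $\omega\alpha+m$, with $m$ defined as above. The resulting condition forces the same property. But it gives σ an ordinal tag, so that no path through $T$ can extend σ.

Next, suppose that some $p$ forces $\Phi(x)$ to be a descending sequence in $H$. Since forcing is Δ¹₁, there is a hyperarithmetic sequence of successively stronger conditions that force the successive values of $\Phi(x)$. These values form a hyperarithmetic descending sequence in $H$, which is impossible. QED

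*Proof of decision:* Fix the procedure that enumerates $S$, so that $S$, $L_0$ and $L_1$ are defined for every point. The disjointness of $L_0$ and $L_1$ is a Δ¹₁ property. Let it be forced by a condition $p$ that is satisfied by $x$ and has stems for $F$. Let $\gamma<\lambda$ bound the levels of the $B(n,j,k)$.

Call a condition $q$ *plausible* when its tagging extends that of $p$, it has stems for $F$ that lie on the corresponding $f_i$, and $\min(q,\omega\gamma)$ agrees with $\min(h,\omega\gamma)$ on its domain. Put $n$ in $L_j^*$ when there are a plausible $q$ and a list $E$ beginning with $F$ such that

- $q$ has stems for the further entries of $E$, and these begin with elements of $S$;
- $q$ forces $z_E\in B(n,j,|E|)$.

Then $L_j^*$ is hyperarithmetic in $z_F$ and includes $L_j$. It suffices to show that it is disjoint from $L_{1-j}$.

Suppose that $q$ and $E$ witness $n\in L_j^*$, and that $E'$ witnesses $n\in L_{1-j}$. Take $r$ satisfied by $x$, with stems for $E'$ and with domain including that of $q$, forcing $z_{E'}\in B(n,1-j,|E'|)$. Let its $F$-stems be long enough to enumerate the finitely many elements of $S$ used by the two witnesses.

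Define $u$ as $\max(q,h)$ on the domain of $q$, and as $h$ on the rest of the domain of $r$. This is a tagging, and it extends the tagging of $p$. Let $q^*$ and $r^*$ be $q$ and $r$ with their tags replaced by those of $u$. Then $q^*\sim_\gamma q$ and $r^*\sim_\gamma r$, with all stems unchanged. So they force the same two properties.

Rename the indices outside $F$ so that $p$, $q^*$ and $r^*$ share no such index. Their stems for each index in $F$ are comparable, and all their stems have tag ∞ in $u$. Hence $[p]\cap[q^*]\cap[r^*]$ is a non-empty open set. On a comeager part of it, $n$ belongs to both $L_0$ and $L_1$. This contradicts the choice of $p$. QED

### 4.2 CHOICE WITHOUT GLUING

*Proof of Theorem 2(a):* Let $S$ contain $2t$ for each nonstandard $t\in H$, and $2t+1$ for each other $t\in H$. Let $M_1$ be the union of the collections HYP$(z_F)$, over all lists $F$ whose paths begin with elements of $S$. This is a directed union, and hence an ω-model of ACA₀.

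By the paths property, $T$ has a path in $M_1$ beginning with $m$ exactly when $m\in S$. So 'nonstandard' is a Δ¹₁ predicate in $M_1$. It is non-empty and has no least element, while $H$ has no descending sequence in $M_1$. Thus Δ¹₁-TI fails, and by Theorem 1 so does GL_D.

Consider an instance of finite choice in $M_1$, with parameters $\Phi(z_F)$. Since HYP$(z_F)$ satisfies Σ¹₁ choice, it suffices to show that each of the individual solutions $X$ lies in HYP$(z_F)$. After adding a finite initial segment of $X$ to the formula, $X$ is the only solution in $M_1$ of an arithmetical formula $\theta(X,\Phi(z_F))$.

Write $X=\Psi(z_E)$, where $E$ is an $S$-continuation of $F$. Let $S_0$ be the finite set of first entries of the paths listed in $E$. Let $B(n,j,|E|)$ be the property of $z_E$ that $\theta(\Psi(z_E),\Phi(z_F))$ holds and that the $n$-th bit of $\Psi(z_E)$ is $j$. For other $k$, let $B(n,j,k)$ be empty.

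For each $S_0$-continuation $E'$ of $F$ of length $|E|$, the set $\Psi(z_{E'})$ is in $M_1$. So it equals $X$ if it is a solution. With respect to $S_0$, therefore, $L_1=X$ and $L_0$ is its complement. By decision, $X\in\mathrm{HYP}(z_F)$. QED

### 4.3 GLUING WITHOUT JULLIEN'S THEOREM

In the second model, one path is made definable but is itself left out. Let $b=f_0$, and let $\#$ be a computable one-to-one coding of finite sequences by positive numbers. Put

$$S=\{0\}\cup\{\#\sigma:\sigma\subset b\}.$$

Call a list *proper* when it omits the index 0 and all its paths begin with elements of $S$. Let $M_2$ be the union of the collections HYP$(z_F)$ over the proper lists. It is an ω-model of ACA₀.

Let $P_\sigma$ be the tree of sequences τ with $\langle\#\sigma\rangle^\frown\tau\in T$. By the paths property, $b\notin M_2$, and $P_\sigma$ has a path in $M_2$ exactly when $\sigma\subset b$. Moreover, $T$ has no perfect subtree in $M_2$, since such a subtree would give infinitely many paths in a single HYP$(z_F)$. The same then holds for each $P_\sigma$.

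*Proof that $M_2$ satisfies GL:* By Theorem 1, it suffices to verify Δ¹₁-TI. Let $I$ be a predicate on a linear order in $M_2$ that is Δ¹₁ in $M_2$, is non-empty and has no least element. Let $\exists X\,\theta_1(n,X)$ define $I$ in $M_2$, and let $\exists X\,\theta_0(n,X)$ define its complement, with $\theta_j$ arithmetical. The order and all parameters are given by some $\Phi(z_F)$ with $F$ proper.

Each $n$ has a witness $X$ computable from $z_E^{(\alpha)}$, for some $\alpha<\lambda$ and some proper list $E$ beginning with $F$. By boundedness relative to $x$, one α suffices for all $n$. Fix a notation for it.

Let $F^+$ be $F$ followed by 0. Deleting 0 from the $S$-continuations of $F^+$ gives exactly the proper lists beginning with $F$. Let $B(n,j,k)$ say that, after this deletion, the α-th jump computes a witness for $\theta_j(n,X)$. These properties are uniformly Δ¹₁, and $S$ is computable from $f_0$. By decision, $I=\Psi(z_{F^+})$ for a total Δ¹₁ function Ψ.

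Some condition satisfied by $x$, with stems exactly for $F^+$, forces that $\Psi(z_{F^+})$ is a non-empty subset without a least element of the order given by $\Phi(z_F)$. Its 0-stem lies on some $f_i$ with $i$ not in $F^+$. Renaming 0 as $i$ gives another condition satisfied by $x$. So the same statement is true of $\Psi(z_E)$, where $E$ is $F$ followed by $i$. Since $f_i(0)=0$, this list is proper. The order therefore has a descending sequence in $M_2$. QED

It remains to turn the missing path into a missing cut. From here on, everything takes place inside $M_2$, including the notions of path, embedding and scatteredness.

The order $X\cdot Z$ is obtained by replacing each point of $Z$ by a copy of $X$. A sum of scattered orders along a scattered order is scattered. Indeed, a copy of ℚ either has two points in one summand, and then a whole interval, or it embeds in the index order.

Identify ℚ with the finite binary sequences, ordered by $\xi0\ldots<\xi<\xi1\ldots$, and identify each countable order, uniformly, with a subset of ℚ. For an order $X$ and a tree $P$, let $X\otimes P$ consist of the pairs $(\xi,\pi)\in X\times P$ with $|\xi|=|\pi|$. They are ordered by comparing the sequences

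$$(\xi(0),\pi(0),\ldots,\xi(n-1),\pi(n-1),\tfrac12),\qquad n=|\xi|,$$

lexicographically. Then $X\otimes P$ is a suborder of $\mathbb Q\otimes P$. A path $g$ through $P$ embeds $X$ in $X\otimes P$, by $\xi\mapsto(\xi,g{\restriction}|\xi|)$.

Let Λ consist of two brackets $\sigma^-$ and $\sigma^+$ for each $\sigma\in T$, ordered lexicographically as the sequences $\sigma^\frown\langle-1\rangle$ and $\sigma^\frown\langle\omega\rangle$.

*Proposition 5* (in $M_2$)

> The order Λ is scattered. The order $X\otimes P$ is scattered if $P$ has no path, and also if $X$ is scattered and $P$ has no perfect subtree.

*Proof:* The *cone* of a pair $(\xi,\pi)$ in $\mathbb Q\otimes P$ consists of the pairs extending it in both coordinates. It is convex. For each $n$, the cones of the pairs of length $n$, together with the individual shorter pairs, form a well-ordered partition. So every copy of ℚ has two points in the cone of some pair of length $n$.

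Let $D\subseteq X\otimes P$ be a copy of ℚ, and let $K$ be the tree of pairs whose cones contain two points of $D$. Inside such a cone, take three intervals of $D$ separated by two points, and take $n$ larger than the lengths of these two points. This gives three different extensions of length $n$ in $K$. So $K$ is perfect. The same argument, applied to the intervals $[\sigma^-,\sigma^+]$, shows that a copy of ℚ in Λ would give a perfect subtree of $T$.

The projection of $K$ to $P$ has no dead ends, so $P$ has a path. Suppose that $P$ has no perfect subtree. Then above some node of $K$ all second coordinates are comparable. Above that node, different nodes of equal length have different first coordinates. Take three such nodes, choose an element of $X$ extending the middle first coordinate, and repeat above each of the outer two. This embeds ℚ in $X$. QED

*Proof that INDEC fails in $M_2$:* Let $Y_0$ be the sum, in order type ω, of the orders

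$$((\mathbb Q\otimes P_\rho)\otimes P_\sigma)\cdot\mathbb Z$$

over all ordered pairs of incomparable $\rho,\sigma\in T$. At most one of $P_\rho$ and $P_\sigma$ has a path, so each summand is scattered by Proposition 5. Hence $Y=Y_0\cdot\Lambda$ is scattered. It is also non-empty.

For $\sigma\in T$, with proper initial segments $\sigma_0,\ldots,\sigma_{n-1}$, define recursively

$$X_\sigma^-=A^-_{\sigma_0}+Y+\cdots+A^-_{\sigma_{n-1}}+Y,\qquad A^-_\sigma=(X^-_\sigma\otimes P_\sigma)\cdot\omega,$$

$$X_\sigma^+=Y+A^+_{\sigma_{n-1}}+\cdots+Y+A^+_{\sigma_0},\qquad A^+_\sigma=(X^+_\sigma\otimes P_\sigma)\cdot\omega^*.$$

Here $\omega^*$ is the reverse of ω. Let $U$ be Λ with each $\sigma^\pm$ replaced by $A_\sigma^\pm$. The construction is computable in $T$, so $U\in M_2$. By Proposition 5 and induction on $|\sigma|$, all $A^\pm_\sigma$ are scattered, and hence so is $U$.

Let $U_\sigma$ be the part of $U$ that comes from $[\sigma^-,\sigma^+]$. The key point is that $U$ embeds in $U_\sigma$ whenever $\sigma\subset b$. To see this, write

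$$U=A^-_{\sigma_0}+O^-_0+\cdots+A^-_{\sigma_{n-1}}+O^-_{n-1}+U_\sigma+O^+_{n-1}+A^+_{\sigma_{n-1}}+\cdots+O^+_0+A^+_{\sigma_0}.$$

Each $O_m^\pm$ is a sum, along a suborder of Λ, of orders $A^\pm_\rho$ with ρ incomparable to σ. Each of these embeds in $(\mathbb Q\otimes P_\rho)\cdot\mathbb Z$. A single path through $P_\sigma$ then embeds each of them, uniformly, in $Y_0$. So each $O_m^\pm$ embeds in $Y$, and $U$ embeds in $X^-_\sigma+U_\sigma+X^+_\sigma$.

The same path, followed by a shift, embeds $X^-_\sigma+A^-_\sigma$ in $A^-_\sigma$, and $A^+_\sigma+X^+_\sigma$ in $A^+_\sigma$. Since $U_\sigma$ begins with $A^-_\sigma$ and ends with $A^+_\sigma$, the key point follows.

Now take a cut of $U$ in $M_2$. For each length, at most one $U_\sigma$ meets both sides. If all $U_\sigma$ with $\sigma\subset b$ did so, $b$ would be arithmetical in $T$ and the cut, and would belong to $M_2$. So one of them lies on one side, and $U$ embeds in that side. Thus $U$ is indecomposable.

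Finally, let $\sigma=b{\restriction}2$. There are points on both sides of $U_\sigma$, since $Y$ embeds in both orders $A^\pm_{b\restriction1}$. If $U$ embedded in the part before $U_\sigma$, or in the part after it, then $U+U$ would embed in $U$. So would $U+1+U$, and by iteration ℚ. Hence $U$ is a counterexample to INDEC, and Theorem 2(b) is proven. QED

## 5 CONCLUSION

For countable theories, and given Σ¹₁ induction, the passage from local verdicts to a global extension has exactly the strength of Δ¹₁ transfinite induction. The original proof can be improved, since neither the choice of an argument for each sentence nor Δ¹₁ comprehension is needed. It cannot be improved to a proof from unique or finite choice, even for Dung's frameworks with the empty context. The lower bounds also apply to Verheij's characterization of the number of extensions, whose case of zero extensions contains GL.

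Two questions have not been settled here: whether Σ¹₁ induction is needed in Theorem 1(b), and whether Jullien's theorem implies GL.
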